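# Solving Local Linear Systems with Boundary Conditions When the Subset Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Laplacian systems whose solution is concentrated on a small subset of vertices that is not given in advance. The graph is connected, has positive integer weights at most $W$, and is accessed through adjacency lists. The boundary values may have either sign. Suppose that the graph has more than $2s$ vertices, the nonzero boundary values occupy volume at most $s$, and some subset of volume $s$ carries a solution with relative error $\epsilon$ in the energy norm. For every fixed $\gamma>0$, we give a randomized algorithm that reaches relative error $2\epsilon$ in $(s\min\{s,\epsilon^{-2}\})^{1+\gamma}\,\mathrm{polylog}(W/\epsilon)$ arithmetic operations, regardless of the size and condition number of the system. We prove that $\Omega(s\min\{s,\epsilon^{-2}\})$ queries are necessary on weighted graphs of maximum degree three. The main step is to show that a nearly optimal subset is produced by a diffusion driven by the *squares* of the boundary values.

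**Keywords:** local algorithms, graph Laplacian, boundary conditions, sparse approximation, divisible sandpile

## 1 Introduction

When a few terminals of a large electrical network are held at fixed voltages, the response may be negligible outside a small region. Likewise, a few leaders in a network of agents may have appreciable influence on only a small group of followers. In either case one would like to solve the resulting Laplacian system at a cost determined by the part of the network that matters.

Chung and Simpson [10] set this goal for Laplacian systems with a boundary condition. Given a subset $S$, they approximate the solution on $S$ by sampling Dirichlet heat kernel pagerank, with a number of random walk steps roughly cubic in $|S|$. Once $S$ is given, a nearly linear time solver [21] can also be applied to the induced system. The remaining difficulty is to find $S$, since the region where the solution matters depends on the solution.

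Choosing the best subset is a sparse approximation problem, which is NP-hard for general matrices [20]. Thresholding and adaptive methods have guarantees that depend on a condition number [4, 12], as does the sublinear solver of [2]. For Laplacians with data of one sign, a penalized version reduces to submodular minimization over the whole graph [3]. Local algorithms are best understood for personalized PageRank [1]. Recent work [13, 22] led to an almost optimal algorithm by Li, Xu, Yang and Zhou [18], for one seed in an unweighted graph and with idealized linear solves. These algorithms meet a prescribed degree-normalized error, rather than the error of the best subset for the given instance.

In this paper we give local algorithms that compete with the best subset in the energy norm, for data of arbitrary sign, and we prove matching lower bounds. To our knowledge, no earlier algorithm does this at a cost independent of both the size and the condition number of the system.

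### 1.1 A Summary of the Main Results

Let $k$ be the volume of the support of the boundary condition. The notation $\widehat O$ hides an arbitrarily small power of the size parameters, and polylogarithmic factors in the weights and precision. All algorithms are randomized. In this summary we omit additive errors, which can be made as small as desired at polylogarithmic cost.

The algorithm `LocalSubset` finds a subset of volume at most $K$ in time $\widehat O(k+K)$. The energy of its local solution is at most $K/(K-s)$ times that of every subset of volume $s<K$ (Theorem 3). The subset depends only on the absolute values of the boundary data.

The algorithm `SparseSolver` gives a stronger guarantee, for any right-hand side with at most $k$ nonzero entries. Its output has volume $O(s/\epsilon)$, and its *error* in the energy norm is within a factor $1+\epsilon$ of the best possible with volume $s$. For fixed $\epsilon$ it takes time $\widehat O((k+s)s)$ (Theorem 4). The same time gives a constant factor in all degree-weighted $\ell_p$ norms at once, including the maximum norm (Theorem 5).

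Suppose now that $k\le s$, the graph has more than $2s$ vertices, and some subset of volume $s$ gives relative error $\epsilon$. Together, the two algorithms reach relative error $2\epsilon$ in time
$$\widehat O\big(s\cdot\min\{s,\epsilon^{-2}\}\big)$$
(Corollary 2). This is optimal on weighted graphs, up to the hidden factors (Theorem 6).

### 1.2 Organization

Section 2 gives definitions. Section 3 shows how to choose the subset using a sandpile, and Section 4 shows how to locate a sandpile quickly. The two solvers are presented in Sections 5 and 6. Section 7 analyzes an example that gives the lower bounds.

## 2 Basic Definitions and Facts

Let $G$ be a finite connected simple graph with integer edge weights $1\le w_{uv}\le W$. Its vertices are divided into a nonempty *boundary* $B$ and an *interior* $V$. Let $d_v$ be the number of neighbors of $v$, and let $\operatorname{vol}(S)=\sum_{v\in S}d_v$. The volume of a vector is the volume of its support. For a vector $\mu\geq 0$ we write $\mu(T)=\sum_{v\in T}\mu(v)$ and $|\mu|=\mu(V)$.

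A query returns either $d_v$, or the $i$th neighbor of $v$ together with the edge weight and whether that neighbor is in $B$. Queries and real arithmetic operations have unit cost.

Our algorithms take a parameter $0<\delta<1/2$ and succeed with probability at least $1-\delta$. We write $\widehat O(F)$ for $O(Fn_0^{\gamma}\log^C(W/\delta))$. Here $n_0$ is the largest size parameter in the result under discussion (such as $k$, $K$ or $s$), and $\gamma>0$ is any fixed constant. The algorithm, $C$ and the implied constant may depend on $\gamma$.

### 2.1 Energy and harmonic replacement

The *energy* of a function $f$ on $V\cup B$ is $E(f)=\sum_{\{u,v\}}w_{uv}(f(u)-f(v))^2$. If $f$ vanishes somewhere, the Cauchy–Schwarz inequality along a path gives
$$\|f\|_\infty^2\le|\operatorname{supp}f|\cdot E(f).\tag{1}$$

Let $M$ be the Laplacian of $G$ restricted to $V$. Vectors in $\mathbb R^V$ are extended by zero on $B$, so that $\|x\|_M^2=x^TMx=E(x)$. The *Green's function* $\mathcal G_S$ of $S\subseteq V$ is $M_S^{-1}$, padded with zeros. Its entries are nonnegative. By (1), the condition number of $M_S$ is polynomial in $\operatorname{vol}(S)$ and $W$. Hence $\mathcal G_S$ can be applied in time nearly linear in $\operatorname{vol}(S)$, with logarithmic dependence on the accuracy [21].

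The *harmonic replacement* $H_Sf$ is the function of least energy that agrees with $f$ outside $S$. Put $E_S(f)=E(H_Sf)$. A Schur complement of a Laplacian is a Laplacian, so there are weights $w^S_{uv}\ge0$ on pairs of vertices outside $S$ such that
$$E_S(f)=\sum_{\{u,v\}}w^S_{uv}(f(u)-f(v))^2,\tag{2}$$
$$\sum_u w^S_{uv}(f(u)-f(v))=\sum_z w_{vz}(H_Sf(z)-f(v))\qquad(v\notin S).\tag{3}$$

### 2.2 Local solutions

Let $b\in\mathbb R^B$ be a boundary condition, given as a list of its nonzero entries. Put $\beta(v)=\sum_{u\in B}w_{uv}b(u)$ for $v\in V$. The *global solution* is $x^*=M^{-1}\beta$, and the *local solution* on $S$ is $x_S=\mathcal G_S\beta$. Up to degree normalization, this is the definition in [10]. The vector $x_S$ is the $M$-orthogonal projection of $x^*$ onto the vectors supported in $S$.

Extend $b$ by zero on $V$, and write $\mathcal E(S)=E_S(b)$ and $\mathcal E^*=\mathcal E(V)$. Thus $\mathcal E(S)$ is the energy of $x_S$ together with its boundary values. It is nonincreasing in $S$, and
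$$\mathcal E(S)=\mathcal E^*+\|x^*-x_S\|_M^2.\tag{4}$$
We say that $x$ has *relative error* $\epsilon$ if $\|x^*-x\|_M^2\le\epsilon^2\mathcal E^*$.

**Example.** Each of $k$ leaders holds the value $1$ and influences a tightly connected group of followers. In all groups but one, some follower is strongly tied to a boundary vertex of value $0$. The solution is then close to $1$ on the exceptional group and close to $0$ on the others. It is very local, yet the groups look alike from their leaders. We return to this example in Section 7.

### 2.3 Sandpiles

Let $Q$ be a positive definite matrix on $V$ with nonpositive off-diagonal entries and nonnegative row sums, such as $M$. We recall some standard facts about the divisible sandpile [17], also known as $\ell_2$ flow diffusion [8].

**Lemma 1.** *If $x,u\ge0$ and $Qx\le Qu$ on $\operatorname{supp}x$, then $x\le u$.*

*Proof.* For $g=(x-u)_+$ we have $g^TQg\le g^TQ(x-u)\le0$. ∎

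The *odometer* of a vector $\mu\ge0$ is the minimizer $u$ of $\frac12x^TQx-\langle\mu-d,x\rangle$ over $x\ge0$. Its *deposit* is $\nu=\mu-Qu$. The optimality conditions are that $\nu\le d$, with equality on $\operatorname{supp}u$. They imply $\nu\ge0$ and $\operatorname{vol}(\operatorname{supp}u)\le|\nu|\le|\mu|$.

A set *covers* $\mu$ if it contains $\operatorname{supp}u$. By Lemma 1, the support of any $u'\ge0$ with $\mu-Qu'\le d$ covers $\mu$.

The *exit measure* of $\mu$ from $S$ is $\omega_S\mu=\mu-QQ_S^{-1}\mu$, where the inverse is padded with zeros. It is nonnegative, vanishes on $S$, and has mass at most $|\mu|$.

**Lemma 2.** *Let $\nu_t$ be the deposit of $t\mu$, and let $S_t=\{v:\nu_t(v)=d_v\}$. The odometers and the sets $S_t$ are nondecreasing in $t$, and $\nu_t=\int_0^t\omega_{S_\tau}\mu\,d\tau$.*

*Proof.* Start with $u=0$ and $S=\emptyset$. Increase $u$ at rate $Q_S^{-1}\mu$, so that $t\mu-Qu$ increases at rate $\omega_S\mu$. Add $v$ to $S$ when its entry reaches $d_v$. There are finitely many additions, and the optimality conditions hold at all times. ∎

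## 3 Choosing the Subset from the Boundary Condition

A diffusion driven by $b$ itself treats boundary vertices in proportion to their values. Their contributions to the energy, however, are quadratic. We therefore use the source
$$\mu(v)=\sum_{u\in B}w_{uv}\,b(u)^2.\tag{5}$$

**Theorem 1.** *Let $\nu_t$ and $S_t$ be as in Lemma 2, for $Q=M$, the source (5), and $t>0$. For every $T\subseteq V$ of volume $s$:*

1. *$\mathcal E(S_t)\le\mathcal E(T)+s/t$;*
2. *if $|\nu_t|\ge K>s$, then $\mathcal E(S_t)\le\frac{K}{K-s}\,\mathcal E(T)$.*

Since $\operatorname{vol}(S_t)\le|\nu_t|$, stopping when $|\nu_t|=K$ gives a subset of volume at most $K$.

The proof rests on a bound for the benefit of a set $T$ that is additive over the vertices of $T$. For $v\in V\setminus S$, define
$$\Gamma_Sf(v)=\sum_uw^S_{uv}(f(u)-f(v))^2=\sum_zw_{vz}\,H_S\big[(f-f(v))^2\big](z),\tag{6}$$
where the second equality is (3) applied to $(f-f(v))^2$. Set $\Gamma_Sf=0$ on $S$.

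**Lemma 3.** *For every $f$ and all $S,T\subseteq V$,*
$$E_S(f)\le E_T(f)+\Gamma_Sf(T)\qquad\text{and}\qquad|\Gamma_Sf|\le2E_S(f).$$
*For $f=b$ we have $|\Gamma_Sb|\le\mathcal E(S)$ and $\Gamma_Sb=\omega_S\mu$.*

*Proof.* Let $g=H_Tf$. Then $E_T(f)=E(g)\ge E_S(g)$. In the sum (2) for $E_S(g)$, keep only the pairs that avoid $T$. On these pairs $g=f$, so their total is at least $E_S(f)-\Gamma_Sf(T)$. This proves the first inequality.

Each pair in (2) is counted at most twice in $|\Gamma_Sf|$. When $f=b$, a pair that contributes has an endpoint in $B$, so it is counted at most once. Finally, for $v\in V\setminus S$ we have $b(v)=0$, and (6) becomes
$$\Gamma_Sb(v)=\sum_zw_{vz}H_S[b^2](z)=\mu(v)+\sum_{z\in S}w_{vz}\,\mathcal G_S\mu(z)=\omega_S\mu(v).\qquad∎$$

*Proof of Theorem 1.* By Lemmas 2 and 3,
$$\int_0^t\Gamma_{S_\tau}b(T)\,d\tau=\nu_t(T)\le s,\qquad\int_0^t|\Gamma_{S_\tau}b|\,d\tau=|\nu_t|.$$
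Hence $\Gamma_{S_\tau}b(T)\le s/t$ for some $\tau\le t$. If $|\nu_t|\ge K$, there is also a $\tau\le t$ with
$$\Gamma_{S_\tau}b(T)\le\frac sK|\Gamma_{S_\tau}b|\le\frac sK\,\mathcal E(S_\tau).$$
In each case, apply the first inequality of Lemma 3 to $S_\tau$ and use $\mathcal E(S_t)\le\mathcal E(S_\tau)$. ∎

The proof is valid for arbitrary positive real weights, and for any positive numbers $d_v$ used both as capacities and to define volume.

## 4 A Sandpile Covering Algorithm

Following the process of Lemma 2 one vertex at a time takes quadratic time. The algorithm of [18] is almost linear for PageRank from one seed in an unweighted graph. We need weights, a boundary and general sources, so we give a separate construction. Like [18] it is recursive, and like [15] it uses a hierarchy of approximate Schur complements.

**Theorem 2.** *Let $Q=M+\alpha I$ with $0<\alpha\le1$, and let $\mu\ge0$ satisfy $|\mu|\le N$, where $N\ge1$. A set of volume $\widehat O(N)$ that covers $\mu$ can be found in time $\widehat O(N+|\operatorname{supp}\mu|)$. Here $\widehat O$ also hides powers of $\log(2/\alpha)$.*

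We use three published results.

- **Minimum-cost flow** [6, 7]. An instance with $m$ arcs and integer data bounded by $Z$ can be solved deterministically in time $m^{1+o(1)}\log^2Z$.
- **Schur complements** [14]. Given a connected weighted graph with $m$ edges and a set of terminals, one can compute a graph on the terminals whose energy is within a factor $2$ of that of the Schur complement. The time is $m\operatorname{polylog}(m/\delta)$ and the failure probability is at most $\delta$.
- **Expander decomposition** [11]. The edges of an unweighted graph with $m$ edges can be partitioned into subgraphs of conductance at least $m^{-o(1)}$, with each vertex in $O(\log m)$ subgraphs, in deterministic time $m^{1+o(1)}$.

### 4.1 Star systems

The recursion needs a class of matrices that is approximately closed under elimination of vertices. Let $o$ be an extra vertex whose value is always $0$. A *star* $h$ is a list of *spokes* $(v,w)$, with $v\in V\cup\{o\}$ and $w>0$. Repetitions are allowed. Let $w(h)$ be the total weight, let $\bar x_h$ be the weighted mean of $x$ over the spokes, and put $\operatorname{Var}_h(x)=\sum_{(v,w)\in h}w(x(v)-\bar x_h)^2$. For every real $t$,
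$$\sum_{(v,w)\in h}w(x(v)-t)^2=\operatorname{Var}_h(x)+w(h)(\bar x_h-t)^2.\tag{7}$$

A *star system* is a matrix $Q$ given in the form
$$x^TQx=\alpha\sum_vx(v)^2+\sum_h\operatorname{Var}_h(x).$$
It satisfies the assumptions of Section 2.3. It has *load* $\lambda$ if each $v\in V$ is on at most $\lambda d_v$ spokes, and *weight bound* $\Lambda$ if $w(h)\le\Lambda$ for all $h$. The numbers $d_v$ are always those of $G$. Below, $\lambda$ and $\log\Lambda$ are $\widehat O(1)$.

At unit cost we may query $d_v$, $w(h)$, or the $j$th heaviest spoke of $h$ once the heavier ones have been requested. At cost $d_v$ we may list the spokes at $v$ with their stars. *Work* means time plus query cost. The matrix $M+\alpha I$ is a star system: identify $B$ with $o$, and replace each edge of weight $w$ by a star with two spokes of weight $2w$.

**Lemma 4.** *Let $\mu\ge0$ and $0\le c\le d$. The minimizer of $\frac12x^TQx-\langle\mu-c,x\rangle$ over $x\ge0$ supported in $U$ can be computed to additive accuracy $\tau$ with work $\widehat O(\operatorname{vol}U)$, up to powers of $\log(2+|\mu|+1/\tau)$.*

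*Proof.* Give each star that meets $U$ a center, and merge its spokes outside $U$ into one edge to $o$. Join each $v\in U$ to $o$ by an edge of weight $\alpha$ and by a cost-free arc of capacity $c(v)$. Consider routing $\mu|_U$ to $o$ at minimum cost $\sum_e\phi_e^2/(2w_e)$. The optimality conditions of the two problems agree, and the optimal flow on the $\alpha$-edge at $v$ is $\alpha x(v)$.

Start with the flow that uses only the $\alpha$-edges. In the cost of a correction $\Delta$, replace each $\Delta_e^2$ by its linear interpolation at $0,\pm\xi,\pm2\xi,\pm4\xi,\dots$, and solve the resulting minimum-cost circulation problem. The interpolant lies between $\Delta_e^2$ and $2\Delta_e^2+\xi^2$. Comparison with half of the optimal correction shows that each round halves the cost gap, up to an additive $\sum_e\xi^2/w_e$.

Very small weights may first be raised to a threshold, and the data of each round may be rounded. By strong convexity, it suffices to take that threshold, $\xi$ and the rounding unit inverse polynomial in $\lambda\operatorname{vol}U$, $\Lambda$, $1/\alpha$, $1+|\mu|$ and $1/\tau$. Logarithmically many breakpoints and rounds then suffice. ∎

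A star may have too many spokes to read, so we record only the large entries of a deposit.

**Lemma 5.** *Let $x\ge0$ be supported in $U$ and known to inverse polynomial accuracy. Suppose $\mu\ge0$ and $\nu=\mu-Qx\ge0$. With work $\widehat O(\operatorname{vol}U+|\mu|+|\operatorname{supp}\mu|)$ one can find a* sketch *$\hat\nu\ge0$ such that $\nu-d/2\le\hat\nu\le\nu$, and $\hat\nu\ge d/6$ on $\operatorname{supp}\hat\nu$.*

*Proof.* On $U$ we evaluate $\nu$ directly. For $v\notin U$, $\nu(v)$ is $\mu(v)$ plus the sum of $w\bar x_h$ over the spokes at $v$. Over all spokes outside $U$, including those at $o$, these terms total at most $\sum_{v\in U}(Qx)(v)\le|\mu|$.

Read each star that meets $U$ in decreasing order of weight, until the computed value of $w\bar x_h$ falls below $1/(12\lambda)$. This reads $O(\lambda|\mu|+\lambda\operatorname{vol}U)$ spokes and gives an estimate $\tilde\nu$ that is within $d/6$ of $\nu$ entrywise. Put $\hat\nu=\tilde\nu-d/6$ where $\tilde\nu\ge d/3$, and $\hat\nu=0$ elsewhere. ∎

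Let $Q/F$ denote the Schur complement obtained by minimizing over the coordinates in $F$.

**Lemma 6.** *With work $\widehat O(\operatorname{vol}F)$ one can build a star system $Q'$ on $V\setminus F$ such that*
$$\kappa^{-1}Q'\preceq Q/F\preceq\kappa Q',\qquad\kappa=\widehat O(1).$$
*Its load and the logarithm of its weight bound are $\widehat O(1)$. Queries to $Q'$ of total cost $p$ can be answered with work $\widehat O(p+\operatorname{vol}F)$.*

*Proof.* For each star $h$ that meets $F$, let $h^\circ$ be the list of its spokes outside $F$. Form a network as follows. Join each vertex of $F$ to $o$ with weight $\alpha$. Give each such $h$ a center, joined to $F$ by its spokes. If $h^\circ$ is nonempty, also join the center to a new terminal, named $h^\circ$, with weight $w(h^\circ)$.

Let $C$ be the energy of the Schur complement of this network onto the terminals and $o$. By (7),
$$x^T(Q/F)x=\alpha\sum_{v\notin F}x(v)^2+\sum_{h\text{ avoids }F}\operatorname{Var}_h(x)+\sum_{h^\circ}\operatorname{Var}_{h^\circ}(x)+C\big((\bar x_{h^\circ})\big).\tag{8}$$

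Compute a factor $2$ approximation of $C$ with $m=\widehat O(\operatorname{vol}F)$ edges. In it, the terminal $h^\circ$ has weighted degree at most $2w(h^\circ)$. Delete the edges lighter than $\alpha/(4m)$. Since $|\bar x_{h^\circ}|\le\|x\|_\infty$, the loss is at most the first term of (8). Round the other weights down to powers of two, and decompose each of the $\widehat O(1)$ weight classes into expanders.

Consider one expander, with weighted degrees $a_j$. By Cheeger's inequality [9], its energy is within a factor $\widehat O(1)$ of $\min_t\sum_ja_j(\bar x_j-t)^2$. Replace it by one new star, the union of the lists $j$ scaled by $a_j/w(j)$. The vertex $o$, if present, contributes the spoke $(o,a_o)$. By (7), the variance of the new star is
$$\min_t\sum_ja_j(\bar x_j-t)^2+\sum_{j\ne o}\frac{a_j}{w(j)}\operatorname{Var}_j(x).$$
Summed over all expanders, the second terms are at most twice the third term of (8). Thus replacing $C$ in (8) by the new stars gives the required $Q'$. Each spoke is copied $\widehat O(1)$ times, and each new star has weight $O(\lambda\Lambda\operatorname{vol}F)$.

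The stars are not written out. Each list $h^\circ$ is generated on demand and cached, so a spoke in $F$ is skipped only once. A new star merges its lists with a heap. The spokes at $v$ are found by listing its old spokes and their copies. ∎

### 4.2 The `Cover` algorithm

The mass is released in $q$ batches. The explored set $F$ absorbs nothing from later batches, so it can be eliminated by Lemma 6. Each batch then becomes a smaller problem of the same kind.

Put $N_j=(q/6)^j$. In the algorithm, $c$ equals $0$ on the current set $F$ and $d$ elsewhere, and $x^U$ denotes the minimizer of
$$\Phi(x)=\tfrac12x^TQx-\langle3\mu/q-c,x\rangle$$
over $x\ge0$ supported in $U$. The vectors $x^U$ and $z$ below are exact. Only their sketches are needed, and these are obtained from Lemmas 4 and 5.

**Algorithm 1.** `Cover`$(Q,\mu,j)$, for $|\mu|\le N_j$.

1. If $j=0$, return $\emptyset$.
2. Set $F\gets\emptyset$ and $z\gets0$.
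3. For $i=1,\dots,q$:
   - Build $Q'$ from $Q$ and $F$ by Lemma 6, and set $U\gets F$.
   - Repeat $J$ times: let $\hat\nu$ be a sketch of $3\mu/q-Qx^U$, and add `Cover`$(Q',2\hat\nu,j-1)$ to $U$.
   - Set $z\gets z+x^U$.
   - Let $F$ be the union of $U$ and the support of a sketch of $3i\mu/q-Qz$.
4. Return $F$.

*Proof of Theorem 2.* We show by induction on $j$ that the output covers $\mu$, for a suitable $J=\widehat O(1)$. If $j=0$ then $\mu\le d$, and the odometer is zero.

*One batch.* Let $\nu=3\mu/q-Qx^U$. The optimality conditions give $\nu\ge0$, $\nu=0$ on $F$, and $|\nu|\le3|\mu|/q$. So the recursive call has mass at most $N_{j-1}$. Lemma 1 gives $x^U\le x^V$. The gap $\Phi(x^U)-\Phi(x^V)$ therefore equals $g(Q/F)$, where
$$g(A)=\max\Big\{\langle\nu-d,\Delta\rangle-\tfrac12\Delta^TA\Delta\ :\ \Delta\in\mathbb R^{V\setminus F},\ \Delta\ge0\Big\}.$$
Here we use that the minimizing extension of $\Delta$ to $F$ is nonnegative.

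Let $\Delta'$ attain $g(Q')$, and let $u$ be the odometer of $2\hat\nu$ in $Q'$. On $\operatorname{supp}\Delta'$,
$$Q'\Delta'=\nu-d\le\hat\nu-d/2\le Q'u/2.$$
By Lemma 1 and induction, the recursive call returns a set containing $\operatorname{supp}\Delta'$. The step $\Delta'/\kappa$, extended to $F$, lowers $\Phi$ by at least
$$g(\kappa Q')=\kappa^{-2}g(Q'/\kappa)\ge\kappa^{-2}g(Q/F).$$
Each repetition thus multiplies the gap by at most $1-\kappa^{-2}$.

The initial gap is at most $|\mu|^2/(2\alpha)$. Choose $J$ so that the final gap is at most $1/(2\alpha+2\lambda\Lambda)$. Changing the single coordinate $v$ would gain $(\nu(v)-c(v))_+^2/(2Q_{vv})$, and $Q_{vv}\le(\alpha+\lambda\Lambda)d_v$. Hence $\nu\le2d$ at the end of the batch.

*All batches.* A vertex outside $F$ has accumulated deposit at most $d_v/2$ before a batch, and receives at most $2d_v$ during it. A vertex in $F$ receives nothing. So $3\mu-Qz\le3d$ at the end. Since $z/3$ is supported in $F$, the set $F$ covers $\mu$.

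*Cost.* Fix a constant depth $\ell$ and take $q=6\lceil N^{1/\ell}\rceil$, so that $N\le N_\ell\le2^\ell N$. The vertices added by the last line of Step 3 have accumulated deposit at least $d_v/6$, so their total volume is at most $18N_j$. The output volume $Y_j$ and the work $R_j$ at level $j$ satisfy
$$Y_j\le qJ\,Y_{j-1}+18N_j,\qquad R_j\le q\cdot\widehat O\big(Y_j+N_j+|\operatorname{supp}\mu|+R_{j-1}\big).$$
In a recursive call at level $j$, Lemma 5 gives $|\operatorname{supp}\mu|\le3N_j$. As the depth is constant, $\lambda$, $\log\Lambda$, $\kappa$ and $J$ remain $\widehat O(1)$. It follows that $Y_\ell=\widehat O(N)$ and $R_\ell=\widehat O(q(N+|\operatorname{supp}\mu|))$.

Taking $\ell$ large absorbs the factor $q$. The only randomness is in the Schur complements, and a union bound controls the failure probability. ∎

**Corollary 1.** *For $v\in V$ and $N\ge1$ there is a vector $u_v\ge0$ such that $\pi_v=\mathbf 1_v-Mu_v$ satisfies $0\le\pi_v\le d/N$ and $|\pi_v|\le1$. In time $\widehat O(N)$ one can find a set $U_v\supseteq\operatorname{supp}u_v$ of volume $\widehat O(N)$, and compute $u_v$ to inverse polynomial accuracy.*

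*Proof.* Take $\alpha=1/(4N^2)$, and let $u$ and $\nu$ be the odometer and deposit of $2N\mathbf 1_v$ for $M+\alpha I$. The support of $u$ has at most $2N$ vertices, and $E(u)\le2Nu(v)$. By (1), $\|u\|_\infty\le4N^2$. So $2N\mathbf 1_v-Mu=\nu+\alpha u$ lies between $0$ and $2d$, and it has mass at most $2N$. Put $u_v=u/(2N)$, and apply Theorem 2 and Lemma 4. ∎

## 5 The `LocalSubset` Algorithm

We now combine Theorems 1 and 2. Most of the source $t\mu$ may be lost to the boundary, so its mass can be far larger than $K$. For this reason we repeatedly double $t$ and pass only the current deposit to `Cover`.

When $U$ covers $t\mu$, Lemma 4 lets us compute a vector $\tilde\nu_t\ge\nu_t$ with $|\tilde\nu_t|\le|\nu_t|+0.1$, in time $\widehat O(k+\operatorname{vol}U)$.

**Algorithm 2.** `LocalSubset`$(G,b,K,\delta)$.

1. Scale $b$ so that $\|b\|_\infty=1$, and compute $\mu$ by (5).
2. Set $\alpha\gets\delta/(2K^2)$, $Q\gets M+\alpha I$, $t\gets1/(1+|\mu|)$ and $U\gets\emptyset$.
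3. While $|\tilde\nu_t|<K+0.1$ and $t<2K/\delta$: add to $U$ a set that covers $2\tilde\nu_t$, and double $t$.
4. If $|\tilde\nu_t|\ge K+1$, bisect in $[t/2,t]$ until $K+0.1\le|\tilde\nu_t|<K+1$.
5. Return $S=\{v:\tilde\nu_t(v)\ge d_v\}$.

**Theorem 3.** *Let $b$ be a nonzero boundary condition of volume $k$, and let $K$ be a positive integer. In time $\widehat O(k+K)$, `LocalSubset` returns a set $S$ of volume at most $K$ such that, for every $T\subseteq V$ of volume $s<K$,*
$$\mathcal E(S)\le\frac K{K-s}\,\mathcal E(T)+\delta\|b\|_\infty^2.$$

*Proof.* The set $U$ always covers $t\mu$. This holds initially because $t\mu\le d$. If $u_t$ and $u'$ are the odometers of $t\mu$ and $2\tilde\nu_t$, then
$$2t\mu-Q(2u_t+u')=2\nu_t-Qu'\le d,$$
so it holds after a doubling. By Lemma 2 it also holds when $t$ is decreased.

There are $O(\log(kKW/\delta))$ doublings, each with a call to `Cover` of mass at most $2K+1$. During bisection, $|\nu_t|<K+0.1$ at the lower endpoint and $|\nu_t|\ge K+0.9$ at the upper one. Since $t\mapsto|\nu_t|$ is $|\mu|$-Lipschitz, bisection ends after logarithmically many steps. This gives the running time.

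At the end, $S\supseteq S_t$ and $\operatorname{vol}(S)\le|\tilde\nu_t|<K+1$. Moreover, either $|\nu_t|\ge K$ or $t\ge2K/\delta$.

Replacing $M$ by $Q$ amounts to joining every interior vertex, with weight $\alpha$, to a new boundary vertex of value $0$. This does not decrease $\mathcal E(S)$. It increases $\mathcal E(T)$ by at most $\alpha K$, because $\|x_T\|_\infty\le1$. Apply Theorem 1 to the enlarged graph. Since $K/(K-s)\le K$, the additive error is at most $\alpha K^2+\delta/2=\delta$. ∎

## 6 The `SparseSolver` Algorithm

By (4), the squared error in Theorem 3 can exceed the best one by about $(s/K)\mathcal E(T)$. We now remove this loss. The right-hand side $\beta$ may be any vector, and $x^*=M^{-1}\beta$.

**Theorem 4.** *Let $\beta$ have at most $k$ nonzero entries, let $s$ be a positive integer, and let $0<\epsilon\le1$. In time $\widehat O(ks/\epsilon+s^2/\epsilon^2)$, `SparseSolver` returns a vector $x$ of volume at most $\lceil20s/\epsilon\rceil$ such that, for every $y$ of volume at most $s$,*
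$$\|x^*-x\|_M\le(1+\epsilon)\|x^*-y\|_M+\delta\|x^*\|_M.$$

The algorithm alternately enlarges and prunes the support, as in the head and tail approximations of [16]. We need both steps to be independent of the condition number.

The first lemma shows that exploring around each source separately retains almost all the benefit of any small set, whatever cancellations occur among the sources. Its proof combines the two classical analyses of the Schwarz alternating method, by projections and by the maximum principle [19].

**Lemma 7.** *Let $r\in\mathbb R^V$, and let $R\subseteq V$ contain the sets $U_v$ of Corollary 1, with parameter $N$, for all $v\in\operatorname{supp}r$. For every $T\subseteq V$,*
$$\|\mathcal G_Tr-\mathcal G_{T\cap R}\,r\|_M^2\le\frac{\operatorname{vol}(T)}N\,\|\mathcal G_Tr\|_M^2.$$

*Proof.* We work with vectors supported in $T$, under the $M$-inner product. For $A\subseteq T$, let $P_A=H_{T\setminus A}$. This is the orthogonal projection whose kernel consists of the vectors supported in $T\setminus A$. It preserves nonnegativity, and $\|P_Ag\|_\infty\le\max_A|g|$.

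Take $A=T\cap\operatorname{supp}r$, $D=T\setminus R$ and $p=\operatorname{vol}(T)/N$. Let $\psi=P_D\mathbf 1_T$. Then $0\le\psi\le1$, and $M\psi\le0$ outside $D$. For $v\in A$, the vector $u_v$ vanishes on $D$, so
$$\psi(v)=\langle\pi_v,\psi\rangle+\langle u_v,M\psi\rangle\le p.$$
Since $|P_Dg|\le\psi\|g\|_\infty$ entrywise, we get $\|P_AP_DP_Ag\|_\infty\le p\|g\|_\infty$. All eigenvalues of the self-adjoint operator $P_AP_DP_A$ are therefore at most $p$.

For $g=\mathcal G_Tr$ we have $P_Ag=g$ and $P_Dg=g-\mathcal G_{T\cap R}\,r$. Hence
$$\|P_Dg\|_M^2=\langle g,P_AP_DP_Ag\rangle_M\le p\|g\|_M^2.\qquad∎$$

For pruning we apply the pricing method for vertex cover [5] to the pairs in (2).

**Lemma 8.** *Let $f\in\mathbb R^V$ be given, and let $R$ be $V$ or a given subset of $V$. In time $\widehat O(\operatorname{vol}(\operatorname{supp}f)+K^2)$ one can find $x=\mathtt{Prune}(f,R,K)$, supported in $R$ and of volume at most $K$, such that*
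$$\|f-x\|_M^2\le\frac K{K-2s}\|f-y\|_M^2+\delta\|f\|_M^2$$
*for every $y$ supported in $R$ of volume $s<K/2$.*

*Proof.* Start with $S=\emptyset$. Charge each $v\in R\setminus S$ continuously at rate $\Gamma_Sf(v)$, and add $v$ to $S$ when its charge reaches $d_v$. Stop when the total charge is $K$ or all rates vanish. Return $x=f-H_Sf$. Then $\operatorname{vol}(S)\le K$ and $\|f-x\|_M^2=E_S(f)$.

The set $T=\operatorname{supp}y$ receives charge at most $s$. So at some moment
$$\Gamma_Sf(T)\le\frac sK\,\Gamma_Sf(R)\le\frac{2s}K\,E_S(f).$$
At that moment, Lemma 3 gives $(1-2s/K)E_S(f)\le E_T(f)\le\|f-y\|_M^2$. Afterwards $E_S(f)$ can only decrease.

There are at most $K$ additions. By (6), the rates outside $S$ differ from their initial values only at the at most $K$ neighbors of $S$. There they are computed from $H_Sf$ and $H_S[f^2]$, by two solves on $S$. The saturation times of the other vertices with positive rate are sorted once.

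With inexact solves we use upper estimates of the rates, with total excess at most $\delta\|f\|_M^2/(2K)$. This adds at most $\delta\|f\|_M^2/2$ to the bound, which leaves room for the error of the last solve. By (1), the required accuracy costs only logarithmic factors. ∎

**Algorithm 3.** `SparseSolver`$(G,\beta,s,\epsilon,\delta)$.

To *expand with parameter $N$* means to let $R$ be the union of $\operatorname{supp}x$ and the sets $U_v$ for $v\in\operatorname{supp}(\beta-Mx)$, and to compute $f=\mathcal G_R\beta$.

1. Set $x\gets0$.
2. Repeat $O(\log(1/\delta))$ times: expand with $N=180s$, and set $x\gets\mathtt{Prune}(f,V,4s)$.
3. Expand with $N=640s/\epsilon$.
4. Return $\mathtt{Prune}(f,R,\lceil20s/\epsilon\rceil)$.

*Proof of Theorem 4.* Each inexact step adds an error that can be made any fixed power of $\delta$ times $\|x^*\|_M$. We omit these terms, since the contraction below keeps them from accumulating.

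Let $\sigma=\|x^*-y\|_M$. Before an expansion, put $e=\|x^*-x\|_M$, $r=\beta-Mx$ and $T=\operatorname{supp}x\cup\operatorname{supp}y$. Then $\operatorname{vol}(T)\le5s$. The vector $x+\mathcal G_Tr$ is the projection of $x^*$ onto the vectors supported in $T$, so its error is at most $\sigma$, and $\|\mathcal G_Tr\|_M\le e$.

The vector $y'=x+\mathcal G_{T\cap R}\,r$ is supported in $T\cap R$. Orthogonality and Lemma 7 give
$$\|x^*-f\|_M^2\le\|x^*-y'\|_M^2\le\sigma^2+\frac{5s}Ne^2.\tag{9}$$

In Step 2 this yields $\|x^*-f\|_M\le\sigma+e/6$. By Lemma 8, the error after pruning is at most
$$\|x^*-f\|_M+\sqrt2\,\|f-y\|_M\le(1+\sqrt2)(\sigma+e/6)+\sqrt2\,\sigma\le4\sigma+e/2.$$
Thus Step 2 ends with $e\le8\sigma$, up to a term of the omitted kind.

In Step 3, (9) gives $\|x^*-y'\|_M^2\le(1+\epsilon)\sigma^2$. Apply Lemma 8 with the competitor $y'$, which has volume at most $5s$. Both $y'$ and the output $x$ are supported in $R$, and $x^*-f$ is orthogonal to all such vectors. Therefore
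$$\|x^*-x\|_M^2\le\|x^*-f\|_M^2+(1+\epsilon)\|f-y'\|_M^2\le(1+\epsilon)\|x^*-y'\|_M^2\le(1+\epsilon)^2\sigma^2.$$

Each residual has at most $k+8s$ nonzero entries, so an expansion takes time $\widehat O((k+s)N)$. Lemma 8 bounds the remaining time. ∎

**Corollary 2.** *Let $G$ have more than $2s$ vertices, let $b$ have volume at most $s$, and let $0<\delta\le\epsilon\le1$. Suppose $x_T$ has relative error $\epsilon$ for some unknown $T$ of volume at most $s$. Given $s$ and $\epsilon$, a vector with relative error $2\epsilon$ can be found in time $\widehat O(s\min\{s,\epsilon^{-2}\})$.*

*Proof.* Applying (1) to $H_Tb$ gives $\|b\|_\infty^2\le2s\,\mathcal E(T)\le4s\,\mathcal E^*$. Also $\|x^*\|_M^2\le\mathcal E(\emptyset)\le sW\|b\|_\infty^2$. So the additive terms of Theorems 3 and 4 can be made negligible at polylogarithmic cost.

If $\epsilon^{-2}\le s$, apply Theorem 3 with $K=\lceil s+s/\epsilon^2\rceil$ and solve on $S$. Up to the additive term,
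$$\mathcal E(S)\le(1+\epsilon^2)^2\mathcal E^*\le(1+3\epsilon^2)\mathcal E^*,$$
and (4) gives the claim. Otherwise apply Theorem 4 with approximation factor $3/2$. ∎

### 6.1 Finding the large entries

The aim stated in [10] is to disregard the vertices at which the solution is small. We can do this without knowing those vertices. Write $\|x\|_p=(\sum_vd_v|x(v)|^p)^{1/p}$.

**Theorem 5.** *Let $\beta$ have at most $k$ nonzero entries. In time $\widehat O((k+s)s)$ one can find $x$ of volume at most $2s$ such that, for all $1\le p\le\infty$ and all $y$ of volume at most $s$,*
$$\|x^*-x\|_\infty\le6s^{-1/p}\|x^*-y\|_p+\delta\|x^*\|_\infty,$$
$$\|x^*-x\|_p\le19\|x^*-y\|_p+\delta\|x^*\|_\infty.$$

*Proof.* We start from $x=0$ and improve it in rounds. Put $e=\|x^*-x\|_\infty$ and $\eta=s^{-1/p}\|x^*-y\|_p$. Using Corollary 1 with $N=15s$, estimate $x^*(v)$ by
$$x(v)+\langle u_v,\beta-Mx\rangle=x^*(v)-\langle\pi_v,x^*-x\rangle.$$
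The supports of $x$ and $y$ have total volume at most $3s$, so they contribute at most $e/5$ to the last inner product. Elsewhere $x^*-x=x^*-y$, which contributes at most $\eta$ by Hölder's inequality. Allowing $e/20$ for the inexact $u_v$, each estimate has error at most $\rho=e/4+\eta$.

A round accepts vertices one at a time. The *candidates* are the unaccepted vertices of $V$ that lie in $\operatorname{supp}\beta$ or have an accepted neighbor. Pick a candidate whose estimate is largest in absolute value. Accept it, unless this would raise the accepted volume above $2s$, in which case stop. The new $x$ consists of the estimates at the accepted vertices.

At any moment, $x^*$ (extended by zero on $B$) is harmonic at every interior vertex that is neither accepted nor a candidate. Such a vertex has no accepted neighbor. By the maximum principle, the largest unaccepted value of $|x^*|$ is attained at a candidate, or is zero if there are none. So if the candidates run out, the new error is at most $\rho$.

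Otherwise, let $\theta$ be the smallest absolute estimate among the picked vertices. Considering the moment when it was picked, we see that $|x^*|\le\theta+\rho$ at all unaccepted vertices. The picked vertices outside $\operatorname{supp}y$ have volume more than $s$ and satisfy $|x^*-y|\ge\theta-\rho$. Hence $\theta\le\rho+\eta$, and the new error is at most $2\rho+\eta=e/2+3\eta$.

After $O(\log(s/\delta))$ rounds, $e\le6\eta+\delta\|x^*\|_\infty/(3s)$. The second bound follows from $\|x^*-x\|_p\le\|x^*-y\|_p+(3s)^{1/p}e$. Each round makes at most $k+2s$ estimates, in time $\widehat O(s)$ each. ∎

## 7 An Example Showing That the Bounds Are Tight

We now make the example of Section 2.2 precise. Let $k\ge10$, $s\ge30$ and $Z\ge10s$ be integers, and put $m=\lfloor s/3\rfloor$.

The interior consists of $k$ paths, each with $m$ vertices and edges of weight $Z^2$. The first vertex of each path is joined, with weight $Z$, to its own boundary vertex of value $1$. Every interior vertex is also joined to its own boundary vertex of value $0$, by an edge that we call a *tooth*. In each path but one, a single *marked* tooth has weight $Z^2$. All other teeth have weight $1$. To connect the graph, we join the boundary vertices of value $0$ in a path of unit weights.

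The maximum degree is three, and $b$ has volume $k$. Let $T$ be the path with no marked tooth.

**Theorem 6.** *In each of these instances, $\operatorname{vol}(T)\le s$ and*
$$\|x^*-x_T\|_M^2\le ks,\qquad\|x^*-x_T\|_\infty\le s/Z,\qquad kZ/4\le\mathcal E^*\le kZ.$$
*Suppose a randomized algorithm, on each instance and with probability at least $2/3$, returns $x$ with $\|x^*-x\|_M^2\le Z/16$ or $\|x^*-x\|_\infty\le1/4$. Then it makes $\Omega(ks)$ queries in the worst case.*

*Proof.* A marked path receives current at most $Z$, and the resistance from its first vertex to the value $0$ is at most $m/Z^2$. So $0\le x^*\le m/Z$ on it. The teeth of $T$ carry total current at most $m$, so $x^*\ge1-2m/Z$ on $T$.

The vector $x_T$ is the restriction of $x^*$ to $T$. Each other path contributes $Z$ times its first value, which is at most $m$, to $\|x^*-x_T\|_M^2$. Finally,
$$(k-1)Z(1-m/Z)^2\le\mathcal E^*\le\mathcal E(\emptyset)=kZ.$$
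This proves the stated estimates.

Either guarantee on $x$ implies that $|x^*-x|\le1/4$ at the first vertex of every path. So a successful output identifies $T$.

Choose a uniformly random mark in each of the $k$ paths, and then erase the mark of a uniformly random path $j$. Fix the random bits of an algorithm that makes at most $km/100$ queries, and run it for that many queries on the graph *before* the erasure.

At most $k/10$ paths have more than $m/10$ of their teeth queried. In each path, the mark is among the first $\lfloor m/10\rfloor$ distinct teeth queried with probability at most $1/10$. So this run sees the mark of path $j$ with probability at most $1/5$.

If it does not see that mark, the run on the actual instance is identical. The run before the erasure is independent of $j$, so it names $j$ with probability at most $1/k$. The success probability is therefore at most $3/10$. ∎

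Taking $Z$ to be a sufficiently large polynomial in the parameters gives three consequences.

1. Let $\epsilon\le1/26$ and $k=\min\{s,\lfloor1/(64\epsilon^2)\rfloor\}$. Then $x_T$ has relative error $\epsilon$, while relative error $2\epsilon$ implies $\|x^*-x\|_M^2\le Z/16$. So the task of Corollary 2 requires $\Omega(s\min\{s,\epsilon^{-2}\})$ queries.
2. The guarantees of Theorems 4 and 5 require $\Omega(ks)$ queries, even with any larger constant factor and $\delta=1/10$. For $k\ge s$ and fixed $\epsilon$, this matches their running times up to the hidden factors.
3. By (4), computing a local solution with energy at most $(1+\frac1{20k})\mathcal E(T)$ requires $\Omega(ks)$ queries. So with $K\ge s$ queries, a ratio of $1+\Omega(s/K)$ is unavoidable. This is the order of the ratio in Theorem 3 when $K\ge2s$.

**General remarks.** The upper bounds apply in particular to unweighted graphs. The lower bound uses polynomially large weights, and we have not determined the optimal cost without them. It also remains open whether the factors hidden in $\widehat O$ can be made polylogarithmic. Finally, Theorem 1 uses only the squares of the boundary values, so a single subset serves every choice of their signs.

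## References

1. R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS 2006.
2. A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS 2019.
3. A. Atamtürk, A. Gómez. Strong formulations for quadratic optimization with M-matrices and indicator variables. *Math. Program.* 170 (2018).
4. K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. ICML 2020.
5. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2 (1981).
6. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.
7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
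8. L. Chen, R. Peng, D. Wang. $\ell_2$-norm flow diffusion in near-linear time. FOCS 2021.
9. F. Chung. *Spectral Graph Theory.* AMS, 1997.
10. F. Chung, O. Simpson. Solving local linear systems with boundary conditions using heat kernel pagerank. arXiv:1503.03157.
11. J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng, T. Saranurak. A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond. FOCS 2020.
12. A. Cohen, W. Dahmen, R. DeVore. Adaptive wavelet methods for elliptic operator equations: convergence rates. *Math. Comp.* 70 (2001).
13. G. Cui, Z. Wei, M. Yang. Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
14. D. Durfee, R. Kyng, J. Peebles, A. B. Rao, S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. STOC 2017.
15. G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. Incremental all-pairs effective resistance in almost-linear time. arXiv:2612.24247.
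16. C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inform. Theory* 61 (2015).
17. L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* 30 (2009).
18. R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959.
19. P.-L. Lions. On the Schwarz alternating method, I and II. *Domain Decomposition Methods* symposium proceedings, SIAM, 1988 and 1989.
20. B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24 (1995).
21. D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35 (2014).
22. B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.
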